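# Understanding by Numbers: A Short Completeness Proof for the Comparative Logic of Understanding

Claude

*Autonomous unpublished manuscript*

**Abstract.** "When you can measure what you are speaking about, and express it in numbers, you know something about it." Kelvin's dictum is good advice for the logic of understanding. Wei recently axiomatized an epistemic logic of graded and comparative understanding, and proved strong completeness using canonical worlds that carry witness functions and stores of explanation terms. We give a shorter proof in which worlds are just maximal theories and explanations are just natural numbers. One argument covers the finitary calculi with top level $\kappa\geqslant2$ and the infinitary calculus for the full language, over countably many letters and agents and with any set of self-evident tautologies. Under Wei's effectiveness assumption on that set, the same numerical models show that each bounded fragment is decidable.

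## 1 Introduction

*Why is the sky blue?* A pupil may answer that air scatters blue light more than red. A physicist may derive this from the behaviour of molecules in an electromagnetic field. Both have an explanation, and the physicist understands the matter better. The logic of Wei [9] describes such a situation with two kinds of formula: $\mathsf U_i^\tau\varphi$ says that agent $i$ understands why $\varphi$ at level $\tau$, and $(i\succ j)\varphi$ says that $i$ understands it better than $j$.

These formulas report how good an agent's explanation is, but never which explanation it is. A countermodel should therefore need only one explanation of each grade. We show that this is so, and that it removes most of the work from the completeness theorem of [9].

### 1.1 Background and Related Work

Wei's logic descends from the logic of knowing why of Xu, Wang and Studer [10]. Those authors note that maximal consistent sets alone do not suffice for their canonical model, a point taken up by Pischke [8]. They attach to each world a store of explanations and a family of witness functions. Wei adapts this construction to graded explanations, first for the bounded languages and then for the full one. His is the only earlier completeness proof for these calculi that we know of.

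There is a reason for the extra structure in [10]: all agents share one explanation function. Suppose a fixed explanation were made available for $\varphi$ wherever $i$ knows why $\varphi$. Then any agent who knew that $i$ knows why $\varphi$ would acquire that explanation too. In [9], however, each agent has her own explanation function. Our main observation is that this removes the obstacle, so that the stores and witness functions can be dropped.

The other ingredients are established ones. Reading evidence directly off maximal consistent sets is Fitting's method in justification logic [5]. Our models treat understanding as knowledge plus a condition on the formula, much as Fagin and Halpern [4] treat explicit belief. For the infinitary rule we use Goldblatt's method of deductively closed theories [6, 7]. Lemmas 4.1 and 4.2 are versions of lemmas used for arbitrary announcement logic [1, 2], and we prove them in full. The case distinction for the comparative connective follows [9], and filtration is standard [3].

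### 1.2 Framework and Contributions

We keep the languages, models and calculi of [9], and reprove its soundness and strong completeness theorems without additional hypotheses. The key definition is

$$\Gamma\in\mathcal E_i(n,\varphi)\quad\text{iff}\quad \mathsf U_i^n\varphi\in\Gamma \qquad(n\geqslant1),$$

where the number $n$ itself serves as the explanation of grade $n$. With this definition, the admissibility conditions on $\mathcal E_i$ are the axioms read numerically. Moreover, if $\mathsf U_i^n\varphi\notin\Gamma$, then every candidate witness already fails at $\Gamma$, so no refuting world has to be built.

The completeness proof thus needs no closure construction on terms, no existence lemma for $\mathsf U$, and no derivation of irreflexivity for $\succ$. Working with theories also eliminates all inductions on proof trees from it. The bounded and full languages share one canonical construction and one Truth Lemma.

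Section 2 recalls the semantics and introduces numerical models. Section 3 recalls the calculi and proves soundness. Section 4 proves completeness, and then decidability for finite $\kappa$ under Wei's effectiveness assumption. Section 5 concludes. No result of [9] is assumed.

## 2 Syntax and Semantics

Definitions 2.1–2.3 are those of [9], with one parameter $\kappa$ covering both kinds of language.

**Definition 2.1.** Fix nonempty countable sets $P$ of letters and $I$ of agents, and a top level $\kappa\in\{2,3,\dots\}\cup\{\omega\}$. Let $L=\{1,\dots,\kappa\}$ if $\kappa$ is finite, and $L=\mathbb N^+\cup\{\omega\}$ if $\kappa=\omega$. The language $\mathbf{CELU}^\kappa$ is given by

$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\mathsf K_i\varphi\mid\mathsf U_i^\tau\varphi\mid(i\succ j)\varphi\qquad(p\in P,\ i,j\in I,\ \tau\in L).$$

Thus $\mathbf{CELU}^\omega$ is the full language $\mathbf{CELU}$ of [9]. Throughout, $\tau$ ranges over $L$, and $m,n$ over its finite members. We also fix an arbitrary set $\Lambda$ of propositional tautologies of the language, regarded as self-evident. We write $\oplus$ for the sum of explanations and reserve $+$ for arithmetic.

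**Definition 2.2.** An *epistemic model* $(W,\{R_i\},V)$ consists of a nonempty set $W$, equivalence relations $R_i$ on $W$, and a valuation $V$. A *model* adds the following.

- A set $E$ of explanations, with binary operations $\cdot$ and $\oplus$, a unary operation $!$, and an element $c$.
- A map $\mathrm{gr}:E\to\mathbb N$ such that, writing $\mu=\min\{\mathrm{gr}(t),\mathrm{gr}(s)\}$:
  - $\mathrm{gr}(t\cdot s)\geqslant\mu$;
  - $\mathrm{gr}(t\oplus s)=0$ if $\mu=0$, and $\mathrm{gr}(t\oplus s)<\mu$ otherwise;
  - $\mathrm{gr}(!t)=0$ if $\mathrm{gr}(t)=0$, and $\mathrm{gr}(!t)=2$ otherwise;
  - $\mathrm{gr}(c)=1$.
- Functions $\mathcal E_i:E\times\mathbf{CELU}^\kappa\to2^W$ satisfying:
  - *Application:* $\mathcal E_i(t,\varphi\to\psi)\cap\mathcal E_i(s,\varphi)\subseteq\mathcal E_i(t\cdot s,\psi)$;
  - *Sum:* $\mathcal E_i(t,\varphi)\cup\mathcal E_i(s,\varphi)\subseteq\mathcal E_i(t\oplus s,\varphi)$;
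  - *Constant Specification:* $\mathcal E_i(c,\lambda)=W$ for $\lambda\in\Lambda$;
  - *Introspection:* $\mathcal E_i(t,\mathsf K_i\varphi)\subseteq\mathcal E_i(!t,\mathsf K_i\varphi)$.

**Definition 2.3 (Truth conditions).** Call $t$ an *$i$-witness for $\varphi$ at $w$* if $v\in\mathcal E_i(t,\varphi)$ whenever $wR_iv$. Letters and Boolean connectives are interpreted as usual, and

$$\begin{array}{lcl}
w\vDash\mathsf K_i\varphi&\Leftrightarrow& v\vDash\varphi\text{ whenever }wR_iv,\\
w\vDash\mathsf U_i^n\varphi&\Leftrightarrow& w\vDash\mathsf K_i\varphi\text{ and some $i$-witness for $\varphi$ at $w$ has grade}\geqslant n,\\
w\vDash\mathsf U_i^\omega\varphi&\Leftrightarrow& w\vDash\mathsf U_i^n\varphi\text{ for all }n\quad(\text{when }\kappa=\omega),\\
w\vDash(i\succ j)\varphi&\Leftrightarrow&\deg_i(w,\varphi)>\deg_j(w,\varphi)\text{ and }w\vDash\mathsf K_j\varphi,
\end{array}$$

where $\deg_i(w,\varphi)=\sup(\{n\mid w\vDash\mathsf U_i^n\varphi\}\cup\{0\})$. We write $\Sigma\models\varphi$ if $\varphi$ holds at every world of every model at which all of $\Sigma$ holds.

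The next definition isolates what the explanation structure says about degrees.

**Definition 2.4.** An *$i$-profile* is a map $d:\mathbf{CELU}^\kappa\to\{0\}\cup L$ such that, for all $\varphi,\psi$ and all $\lambda\in\Lambda$,

$$\text{(P1)}\ \ d(\psi)\geqslant\min\{d(\varphi\to\psi),d(\varphi)\},\qquad \text{(P2)}\ \ d(\lambda)\geqslant1,\qquad \text{(P3)}\ \ d(\mathsf K_i\varphi)\neq1.$$

**Lemma 2.5.** *In every model:*

(a) *$w\vDash\mathsf U_i^\tau\varphi$ iff $\tau\leqslant\deg_i(w,\varphi)$;*

(b) *$\deg_i(w,\cdot)$ is an $i$-profile and depends only on the $R_i$-class of $w$.*

*Proof.* A witness for one level serves for all lower levels, which gives (a). The clause for $\mathsf U_i^n$ refers only to the $R_i$-class of $w$, so the same is true of $\deg_i$.

If $\mathsf U_i^n(\varphi\to\psi)$ and $\mathsf U_i^n\varphi$ hold with witnesses $t$ and $s$, then $\mathsf U_i^n\psi$ holds with witness $t\cdot s$. Every $\lambda\in\Lambda$ is known and has witness $c$. If $\mathsf U_i^1\mathsf K_i\varphi$ holds with witness $t$, then $\mathsf U_i^2\mathsf K_i\varphi$ holds with witness $!t$. These three facts give (P1)–(P3). ∎

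In the other direction, profiles are all that is needed to build a model.

**Lemma 2.6 (Numerical models).** *Take an epistemic model and, for each $i$ and $w$, an $i$-profile $d_i(w,\cdot)$ depending only on the $R_i$-class of $w$. Put*

$$E=\{t\in\mathbb N\mid t\leqslant\kappa\},\qquad \mathrm{gr}(t)=t,\qquad \mathcal E_i(t,\varphi)=\{w\mid t\leqslant d_i(w,\varphi)\},$$

$$t\cdot s=\min\{t,s\},\qquad t\oplus s=0,\qquad !0=0,\qquad !t=2\ \ (t\geqslant1),\qquad c=1.$$

*The result is a model, and in it*

$$w\vDash\mathsf U_i^\tau\varphi\quad\text{iff}\quad \tau\leqslant d_i(w,\varphi)\ \text{ and }\ w\vDash\mathsf K_i\varphi.$$

*Proof.* The grade constraints hold by inspection. Application follows from (P1), and Constant Specification from (P2). Sum holds because $\mathcal E_i(0,\varphi)=W$. Introspection is trivial for $t=0$ and follows from (P3) for $t\geqslant1$.

Since $d_i(\cdot,\varphi)$ is constant on the $R_i$-class of $w$, the $i$-witnesses for $\varphi$ at $w$ are exactly the $t\in E$ with $t\leqslant d_i(w,\varphi)$. One of them has grade at least $n$ iff $n\leqslant d_i(w,\varphi)$. This proves the equivalence for finite $\tau$, and the case $\tau=\omega$ follows. ∎

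**Remark 2.7.** Nothing depends on identifying explanations of equal grade. A reader who prefers $E$ to be a free term algebra may generate it from $c$ and constants $e_n$ of value $n$. Grade each term by its value under the operations above, and put $\mathcal E_i(t,\varphi)=\{w\mid \mathrm{gr}(t)\leqslant d_i(w,\varphi)\}$. The proof is unchanged.

## 3 Axiomatization

We state the calculi of [9] together; $\mathsf{SCU}_\omega$ is the system called $\mathsf{SCU}$ there. A *context* is an expression generated by $B::=\sharp\mid\mathsf K_j(\theta\to B)$, where $\theta$ is a formula. We write $B(\eta)$ for the result of replacing $\sharp$ by $\eta$.

**Definition 3.1 (The calculi).** The axioms of $\mathsf{SCU}_\kappa$ are the instances of the following schemas whose levels lie in $L$.

$$\begin{array}{ll}
(\mathtt{TAUT})&\text{propositional tautologies}\\
(\mathtt{DISTK})&\mathsf K_i(\varphi\to\psi)\to(\mathsf K_i\varphi\to\mathsf K_i\psi)\\
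(\mathtt T)&\mathsf K_i\varphi\to\varphi\\
(\mathtt 4)&\mathsf K_i\varphi\to\mathsf K_i\mathsf K_i\varphi\\
(\mathtt 5)&\neg\mathsf K_i\varphi\to\mathsf K_i\neg\mathsf K_i\varphi\\
(\mathtt{DISTU})&\mathsf U_i^n(\varphi\to\psi)\to(\mathsf U_i^n\varphi\to\mathsf U_i^n\psi)\\
(\mathtt{DEG})&\mathsf U_i^\tau\varphi\to\mathsf U_i^n\varphi\qquad(\tau>n)\\
(\mathtt{UYK})&\mathsf U_i^n\varphi\to\mathsf K_i\varphi\\
(\mathtt 4^*)&\mathsf U_i^n\varphi\to\mathsf K_i\mathsf U_i^n\varphi\\
(\mathtt{KYU})&\mathsf U_i^1\mathsf K_i\varphi\to\mathsf U_i^2\mathsf K_i\varphi\\
(\mathtt{UYC0})&\mathsf U_i^1\varphi\wedge\mathsf K_j\varphi\wedge\neg\mathsf U_j^1\varphi\to(i\succ j)\varphi\\
(\mathtt{UYC})&\mathsf U_i^n\varphi\wedge\mathsf U_j^m\varphi\wedge\neg\mathsf U_j^{m+1}\varphi\to(i\succ j)\varphi\qquad(n>m)\\
(\mathtt{CMPn})&(i\succ j)\varphi\wedge\mathsf U_j^n\varphi\to\mathsf U_i^{n+1}\varphi\\
(\mathtt{CMP1})&(i\succ j)\varphi\to\mathsf U_i^1\varphi\wedge\mathsf K_j\varphi\\
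(\mathtt{CMP}\kappa)&(i\succ j)\varphi\to\neg\mathsf U_j^\kappa\varphi
\end{array}$$

The rules are modus ponens $(\mathtt{MP})$; necessitation $(\mathtt N)$, from $\varphi$ to $\mathsf K_i\varphi$; the premise-free rule $(\mathtt{NE})$, giving $\mathsf U_i^1\lambda$ for $\lambda\in\Lambda$; and, only when $\kappa=\omega$,

$$(\omega\mathrm I)\qquad\frac{\{\chi\to B(\mathsf U_i^n\varphi)\mid n\in\mathbb N^+\}}{\chi\to B(\mathsf U_i^\omega\varphi)}\qquad(B\text{ a context}).$$

**Definition 3.2 (Derivability).** We write $\Sigma\vdash\varphi$ if $\varphi$ is the root of a well-founded tree built from axioms and assumptions in $\Sigma$ by these rules, where $(\mathtt N)$ is applied only to subtrees without assumptions. A *theorem* is a formula derivable from $\emptyset$.

For finite $\kappa$ the trees are finite, and this is ordinary Hilbert-style derivability.

**Theorem 3.3 (Soundness).** *If $\Sigma\vdash\varphi$, then $\Sigma\models\varphi$.*

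*Proof.* The first five schemas are valid in all epistemic models, and $(\mathtt{UYK})$ is part of a truth clause. Lemma 2.5 validates $(\mathtt{DISTU})$, $(\mathtt{DEG})$, $(\mathtt4^*)$, $(\mathtt{KYU})$ and $(\mathtt{NE})$.

Put $x=\deg_i(w,\varphi)$ and $y=\deg_j(w,\varphi)$, and use Lemma 2.5(a). The antecedents of $(\mathtt{UYC0})$ and $(\mathtt{UYC})$ each imply $x>y$ and $w\vDash\mathsf K_j\varphi$. Conversely, $x>y$ implies $x\geqslant1$ and $y<\kappa$, and also $x\geqslant n+1$ whenever $y\geqslant n$. This validates the last three schemas.

By induction on $B$, the formula $B(\mathsf U_i^\omega\varphi)$ holds at a world iff every $B(\mathsf U_i^n\varphi)$ does. So $(\omega\mathrm I)$, like $(\mathtt{MP})$, preserves truth at a world, while $(\mathtt N)$ preserves validity. The theorem follows by induction on the tree. ∎

## 4 Completeness and Bounded Decidability

A *theory* is a set of formulas that contains all theorems and is closed under $(\mathtt{MP})$ and, if $\kappa=\omega$, under $(\omega\mathrm I)$. Theories are closed under propositional reasoning. Since derivations can be joined by these rules, $\{\varphi\mid\Sigma\vdash\varphi\}$ is a theory for every $\Sigma$. A theory is *maximal* if it contains exactly one of $\varphi,\neg\varphi$ for each $\varphi$.

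For a theory $T$, put

$$T[\alpha]=\{\varphi\mid\alpha\to\varphi\in T\},\qquad T^i=\{\varphi\mid\mathsf K_i\varphi\in T\}.$$

Propositional reasoning shows that $T\cup\{\alpha\}\subseteq T[\alpha]$, and that $\bot\notin T[\neg\alpha]$ whenever $\alpha\notin T$.

**Lemma 4.1.** *If $T$ is a theory, so are $T[\alpha]$ and $T^i$.*

*Proof.* Both sets contain the theorems and are closed under $(\mathtt{MP})$: the first by $(\mathtt{TAUT})$, the second by $(\mathtt N)$ and $(\mathtt{DISTK})$. For $(\omega\mathrm I)$, note that

$$\begin{array}{lcl}
\chi\to B(\eta)\in T[\alpha]&\Leftrightarrow&(\alpha\wedge\chi)\to B(\eta)\in T,\\
\chi\to B(\eta)\in T^i&\Leftrightarrow&\top\to\mathsf K_i(\chi\to B(\eta))\in T.
\end{array}$$

Since $\mathsf K_i(\chi\to B)$ is a context, each line turns an instance of $(\omega\mathrm I)$ into another instance, under which $T$ is closed. ∎

**Lemma 4.2 (Lindenbaum extension).** *If $T$ is a theory and $\varphi\notin T$, then some maximal theory includes $T$ and omits $\varphi$.*

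*Proof.* List as $(X_k,\psi_k)_{k\in\mathbb N}$ all pairs $(\{\psi\},\psi)$ together with, if $\kappa=\omega$, all instances of $(\omega\mathrm I)$, written as (premises, conclusion). There are countably many such pairs, and any theory that includes $X_k$ contains $\psi_k$.

Put $T_0=T[\neg\varphi]$. If $\psi_k\in T_k$, put $T_{k+1}=T_k$. Otherwise choose $\xi\in X_k\setminus T_k$ and put $T_{k+1}=T_k[\neg\xi]$. By Lemma 4.1 and the observation before it, this is an increasing chain of theories omitting $\bot$.

The union $\Gamma$ includes $T\cup\{\neg\varphi\}$, is closed under $(\mathtt{MP})$, and omits $\bot$. Hence it contains no formula together with its negation. By construction, for every $k$,

$$\psi_k\in\Gamma\quad\text{or}\quad\neg\xi\in\Gamma\text{ for some }\xi\in X_k.$$

For the pairs $(\{\psi\},\psi)$, this says that $\Gamma$ contains $\psi$ or $\neg\psi$. For the other pairs, it shows that $\Gamma$ is closed under $(\omega\mathrm I)$. ∎

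We now read degrees off a maximal theory $\Gamma$ by setting

$$d_i(\Gamma,\varphi)=\sup(\{n\mid\mathsf U_i^n\varphi\in\Gamma\}\cup\{0\}).$$

**Lemma 4.3.** *For every maximal theory $\Gamma$:*

(a) *$\mathsf U_i^\tau\varphi\in\Gamma$ iff $\tau\leqslant d_i(\Gamma,\varphi)$;*

(b) *$d_i(\Gamma,\cdot)$ is an $i$-profile and depends only on $\Gamma^i$;*

(c) *$(i\succ j)\varphi\in\Gamma$ iff $d_i(\Gamma,\varphi)>d_j(\Gamma,\varphi)$ and $\mathsf K_j\varphi\in\Gamma$.*

*Proof.* (a) For finite $\tau$, use $(\mathtt{DEG})$. For $\tau=\omega$, use $(\mathtt{DEG})$ in one direction, and $(\omega\mathrm I)$ with $\chi=\top$ and $B=\sharp$ in the other.

(b) By (a), conditions (P1), (P2) and (P3) follow from $(\mathtt{DISTU})$, $(\mathtt{NE})$ and $(\mathtt{KYU})$, respectively. By $(\mathtt4^*)$ and $(\mathtt T)$, we have $\mathsf U_i^n\varphi\in\Gamma$ iff $\mathsf U_i^n\varphi\in\Gamma^i$.

(c) Write $x=d_i(\Gamma,\varphi)$ and $y=d_j(\Gamma,\varphi)$, and use (a) throughout. Suppose $(i\succ j)\varphi\in\Gamma$. Then $(\mathtt{CMP1})$ gives $\mathsf K_j\varphi\in\Gamma$ and $x\geqslant1$, which suffices if $y=0$. Also $(\mathtt{CMP}\kappa)$ gives $y<\kappa$, so $y$ is finite and $y+1\in L$. If $y\geqslant1$, then $(\mathtt{CMPn})$ gives $x\geqslant y+1$.

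Conversely, suppose $x>y$ and $\mathsf K_j\varphi\in\Gamma$. Then $y$ is finite, and $\Gamma$ contains $\mathsf U_i^{y+1}\varphi$ and $\neg\mathsf U_j^{y+1}\varphi$. If $y=0$, apply $(\mathtt{UYC0})$. Otherwise $\mathsf U_j^y\varphi\in\Gamma$, and $(\mathtt{UYC})$ applies. ∎

**Definition 4.4 (Canonical model).** The worlds of $\mathcal M^c$ are the maximal theories, with

$$\Gamma R_i\Delta\ \Leftrightarrow\ \Gamma^i=\Delta^i,\qquad V(p)=\{\Gamma\mid p\in\Gamma\}.$$

Its explanation structure is given by Lemma 2.6 with the profiles $d_i(\Gamma,\cdot)$.

Each $R_i$ is plainly an equivalence relation, and Lemma 4.3(b) supplies the hypothesis of Lemma 2.6. So $\mathcal M^c$ is a model as soon as one maximal theory exists, as it will when we use it.

**Lemma 4.5 (Truth Lemma).** *For all $\varphi$ and all maximal theories $\Gamma$, we have $\mathcal M^c,\Gamma\vDash\varphi$ iff $\varphi\in\Gamma$.*

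*Proof.* We use induction on $\varphi$. Letters and Boolean connectives are immediate. Assume the claim for $\psi$ at all worlds. We prove it for the following formulas in turn, for all agents and levels.

*Case $\mathsf K_i\psi$.* If $\mathsf K_i\psi\in\Gamma$ and $\Gamma R_i\Delta$, then $\psi\in\Gamma^i=\Delta^i\subseteq\Delta$ by $(\mathtt T)$. Hence $\Gamma\vDash\mathsf K_i\psi$.

If $\mathsf K_i\psi\notin\Gamma$, Lemmas 4.1 and 4.2 give a maximal theory $\Delta\supseteq\Gamma^i$ omitting $\psi$. By $(\mathtt4)$ and $(\mathtt5)$, whichever of $\mathsf K_i\theta$ and $\neg\mathsf K_i\theta$ belongs to $\Gamma$ also belongs to $\Gamma^i$, and hence to $\Delta$. So $\Gamma R_i\Delta$, and $\Gamma\nvDash\mathsf K_i\psi$.

*Case $\mathsf U_i^\tau\psi$.* By Lemma 2.6, Lemma 4.3(a) and the previous case, $\Gamma\vDash\mathsf U_i^\tau\psi$ iff both $\mathsf U_i^\tau\psi$ and $\mathsf K_i\psi$ belong to $\Gamma$. The first membership implies the second, by $(\mathtt{DEG})$ and $(\mathtt{UYK})$.

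*Case $(i\succ j)\psi$.* By the previous case, $\deg_a(\Gamma,\psi)=d_a(\Gamma,\psi)$ for every agent $a$. Now apply Lemma 4.3(c) and the first case. ∎

**Theorem 4.6 (Strong completeness).** *Let $\kappa\in\{2,3,\dots\}\cup\{\omega\}$ and $\Sigma\cup\{\varphi\}\subseteq\mathbf{CELU}^\kappa$. If $\Sigma\models\varphi$, then $\Sigma\vdash\varphi$ in $\mathsf{SCU}_\kappa$.*

*Proof.* Suppose $\Sigma\nvdash\varphi$. By Lemma 4.2, the theory $\{\psi\mid\Sigma\vdash\psi\}$ extends to a maximal theory $\Gamma$ omitting $\varphi$. By Lemma 4.5, all of $\Sigma$ holds at $\Gamma$ in $\mathcal M^c$, and $\varphi$ fails there. ∎

This completes the proof of the main theorem. We close the section with bounded decidability, which uses only Lemmas 2.5 and 2.6.

From now on $\kappa$ is finite. Terms are needed only because the hypothesis of [9] is stated with them. They are given by

$$t::=c\mid\psi^n\mid t\cdot t\mid t\oplus t\mid\ !t.$$

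Their grades follow Definition 2.2, with $\mathrm{gr}(\psi^n)=n$, $\mathrm{gr}(t\cdot s)=\mu$ and $\mathrm{gr}(t\oplus s)=\max\{0,\mu-1\}$. No grade exceeds $\kappa$.

For a set $X$ of term–formula pairs, let $\mathrm{Cl}_i(X)$ be the least set that contains $X$ and all $(c,\lambda)$ with $\lambda\in\Lambda$, and is closed under

$$\frac{(t,\varphi\to\psi)\quad(s,\varphi)}{(t\cdot s,\psi)},\qquad\frac{(t,\varphi)}{(t\oplus s,\varphi)},\qquad\frac{(t,\varphi)}{(s\oplus t,\varphi)},\qquad\frac{(t,\mathsf K_i\varphi)}{(!t,\mathsf K_i\varphi)}.$$

The set $\Lambda$ is *$\kappa$-effective* if, given a finite $X$ and $i,\varphi,n$, one can decide whether $\mathrm{Cl}_i(X)$ contains a pair $(t,\varphi)$ with $\mathrm{gr}(t)\geqslant n$.

**Lemma 4.7.** *Let $\kappa$ be finite and $\Lambda$ be $\kappa$-effective. For a finite set $C$ of formulas and a map $f:C\to\{0,\dots,\kappa\}$, there is a least $i$-profile $\hat f$ with $\hat f\geqslant f$ on $C$. It is computable uniformly in $i$ and $f$.*

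*Proof.* Put $X=\{(\psi^{f(\psi)},\psi)\mid\psi\in C,\ f(\psi)\geqslant1\}$. Let $\hat f(\varphi)$ be the largest grade of a term paired with $\varphi$ in $\mathrm{Cl}_i(X)$, or $0$ if there is none. This map is computable and dominates $f$. The clauses for $\cdot$, $c$ and $!$ give (P1), (P2) and (P3).

If $d$ is any $i$-profile dominating $f$, then $\{(t,\varphi)\mid\mathrm{gr}(t)\leqslant d(\varphi)\}$ satisfies all the conditions defining $\mathrm{Cl}_i(X)$. It therefore includes $\mathrm{Cl}_i(X)$, so $\hat f\leqslant d$. ∎

**Theorem 4.8 (Bounded decidability).** *If $\kappa\geqslant2$ is finite and $\Lambda$ is $\kappa$-effective, then satisfiability and validity in $\mathbf{CELU}^\kappa$ are decidable.*

*Proof.* Given $\varphi$, let $C$ be its set of subformulas and $J$ its set of agents. Put

$$D_i=\{\mathsf K_i\psi,\ \mathsf U_i^n\psi\mid\psi\in C,\ n\in L\},\qquad D=C\cup\bigcup_{i\in J}D_i.$$

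A *candidate* is an epistemic model for the letters and agents of $\varphi$, with at most $2^{|D|}$ worlds, together with maps $f_{i,w}:C\to\{0,\dots,\kappa\}$ for $i\in J$ that depend only on the $R_i$-class of $w$. Lemma 2.6, applied to the profiles $\hat f_{i,w}$, turns a candidate into a model. Here other letters are false, and other agents receive the identity relation and the constant profile $\kappa$.

By Lemmas 2.6 and 4.7, the truth value of $\varphi$ at each world of this model is computable. Up to isomorphism there are finitely many candidates, and they can be listed. So it suffices to show that a satisfiable $\varphi$ holds in some candidate.

Suppose $\varphi$ holds somewhere in $\mathcal M$. For each world $w$, let $\bar w$ be the set of members of $D$ true at $w$. Take these sets as worlds, with $p$ true at $\bar w$ iff $p\in\bar w$. Relate $\bar w$ and $\bar v$ for agent $i$ iff $\bar w\cap D_i=\bar v\cap D_i$. Let $f_{i,\bar w}$ be the restriction of $\deg_i(w,\cdot)$ to $C$, which is determined by $\bar w\cap D_i$. This is a candidate. Since $\deg_i(w,\cdot)$ is an $i$-profile by Lemma 2.5, leastness shows that $\hat f_{i,\bar w}$ agrees with it on $C$.

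We show by induction that each formula in $C$ has the same truth value at $w$ and at $\bar w$. Letters and Boolean connectives are immediate. Assume the claim for $\psi\in C$, and let $i\in J$.

If $w\vDash\mathsf K_i\psi$ and $\bar v$ is $i$-related to $\bar w$, then $v\vDash\mathsf K_i\psi$, so $v\vDash\psi$. If $w\nvDash\mathsf K_i\psi$, some $v$ with $wR_iv$ refutes $\psi$. Then $\bar v$ is $i$-related to $\bar w$, because the formulas in $D_i$ have constant truth values on $R_i$-classes. So $\mathsf K_i\psi$ is preserved.

By Lemma 2.6, $\bar w\vDash\mathsf U_i^n\psi$ iff $n\leqslant\deg_i(w,\psi)$ and $w\vDash\mathsf K_i\psi$, that is, iff $w\vDash\mathsf U_i^n\psi$. Thus the degrees of $\psi$ are preserved for all agents in $J$, and hence so are comparisons between them. This completes the induction. Finally, $\varphi$ is valid iff $\neg\varphi$ is unsatisfiable. ∎

## 5 Conclusion

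In Wei's logic, the explanation structure constrains an agent's degrees of understanding through three numerical conditions, and the axioms express those conditions directly. Once this is made explicit, the ordinary canonical model of epistemic logic proves strong completeness for the bounded and full calculi alike.

The argument uses the fact that explanation functions are indexed by agents, and we make no corresponding claim for the shared explanation function of [10]. It would be interesting to know how much of the numerical description survives when agents can communicate their explanations to one another.

## References

[1] P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima (2008): *'Knowable' as 'known after an announcement'*. Review of Symbolic Logic 1(3), pp. 305–334.

[2] P. Balbiani and H. van Ditmarsch (2014): *A simple proof of the completeness of APAL*. arXiv:1409.2612.

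[3] P. Blackburn, M. de Rijke and Y. Venema (2001): *Modal Logic*. Cambridge University Press.

[4] R. Fagin and J. Y. Halpern (1988): *Belief, awareness, and limited reasoning*. Artificial Intelligence 34(1), pp. 39–76.

[5] M. Fitting (2005): *The logic of proofs, semantically*. Annals of Pure and Applied Logic 132(1), pp. 1–25.

[6] R. Goldblatt (1982): *Axiomatising the Logic of Computer Programming*. Lecture Notes in Computer Science 130, Springer.

[7] R. Goldblatt (1993): *Mathematics of Modality*. CSLI Lecture Notes 43, CSLI Publications.

[8] N. Pischke (2017): *Dynamic extensions for the logic of knowing why with public announcements of formulas*. arXiv:1707.05617.

[9] Y. Wei (2026): *Better Understanding, Understanding Better*. Advances in Modal Logic 2026. arXiv:2606.31892.

[10] C. Xu, Y. Wang and T. Studer (2021): *A logic of knowing why*. Synthese 198, pp. 1259–1285. arXiv:1609.06405.
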